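# Optimal Single-Pass k-Submodular Maximization for All Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known single-pass algorithms for maximizing a monotone k-submodular function with a budget on each label guarantee a ratio of 1/4 in general. They approach ρ ≈ 0.3178 only when every budget tends to infinity. We show that this dependence on the budgets is unnecessary, and that the optimal single-pass ratio is exactly ρ. For every fixed ε > 0 and arbitrary budgets, our algorithm achieves ρ − ε in polynomial time. It uses space linear in the total budget and O(k) function evaluations per arriving element. The guarantee holds under an arbitrary matroid on the element–label pairs, so the freedom to choose labels costs nothing in the single-pass ratio for matroids. With an exhaustive search over the stored elements, we also obtain ρ − ε for non-monotone objectives, for which the previous guarantees ranged from 1/8 to 0.1589. Optimality follows from a recent lower bound for partition matroids.

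## 1. Introduction

A k-submodular function assigns a value to each way of giving some elements of a ground set $V$ one of $k$ labels. In the problem introduced by Ohsaka & Yoshida (2015), label $i$ may be used at most $B_i$ times. The labels may be topics in a social network, types of sensors, or advertisers. Offline, Greedy achieves a $\frac13$ approximation for monotone objectives.

Ene & Nguyen (2022) gave a single-pass algorithm whose guarantee increases from $\frac14$ to $0.2953$ with the minimum budget. Spaeh et al. (2023) raised the limiting value to

$$\rho=\max_{x\ge0}\frac{1-e^{-x}}{1+x}\approx0.3178,$$

but their guarantee for unit budgets is still $\frac14$. For submodular maximization over a matroid, where there are no labels to choose, $\rho$ is both attainable (Feldman et al., 2022) and optimal (Hajiaghayi et al., 2026a). This leaves the question of whether labels make the streaming problem harder when budgets are small.

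There are two reasons to suspect that they do. First, a solution is a matching between elements and labels. The algorithms that attain $\rho$ for small capacities round a fractional solution, and fractional matchings cannot in general be rounded without losing submodular value. Second, the objective is undefined when an element has two labels, and it need not extend to a non-negative submodular function on the element–label pairs (Singh et al., 2012).

We show that neither obstacle affects the ratio. Our algorithm achieves $\rho-\epsilon$ for all budgets (Theorem 3.1). For every fixed $B$, this is optimal on instances in which all budgets equal $B$ (Theorem 5.1). The algorithm handles any matroid on the element–label pairs. Examples are per-label budgets combined with a total budget, a separate matroid for each label, and a matroid on the set of labeled elements. A change to its final step gives the optimal ratio for non-monotone objectives (Theorem 4.1). Tables 1 and 2 compare these results with earlier ones.

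The main idea is to keep the two constraints apart. When an arriving element has a worthwhile label, we toss a biased coin. With small probability, we fix the label and add a small fraction of the pair to a fractional solution. Otherwise, we store the element with its label undecided. The fractional solution then has one label per element, so it can be rounded as in a single matroid. It also uses few elements of the optimum. The choice among labels remains only for the stored elements, where it is an offline problem. There a suitably priced Greedy achieves $\frac13$, which is just above $\rho$.

Unlike the earlier algorithms, ours is not an online algorithm with free disposal, because it labels some elements after the stream ends. Its running time is exponential in a polynomial of $1/\epsilon$. We do not settle the optimal online ratio for small budgets or the optimal offline ratio.

*Table 1. Monotone objectives. Here $B$ is the minimum budget, $r$ is the total budget or the rank, and $n=|V|$. Space is measured in stored elements and numbers.*

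| Reference | Setting | Approximation | Evaluations | Space |
|---|---|---|---|---|
| (Ohsaka & Yoshida, 2015) | offline, budgets | $1/3$ | $O(nkr)$ | $O(n)$ |
| (Ene & Nguyen, 2022) | online and streaming, budgets | $\ge1/4$; $\to0.2953$ as $B\to\infty$ | $O(nk)$ | $O(r)$ |
| (Spaeh et al., 2023) | online and streaming, budgets | $\ge1/4$; $\to\rho$ as $B\to\infty$ | $O(nk)$ | $O(r)$ |
| Theorem 3.1 **(this paper)** | streaming, any matroid | $\rho-\epsilon$, optimal | $O_\epsilon(nk+kr^2)$ | $O(r/\epsilon^3)$ |

*Table 2. Non-monotone objectives.*

| Reference | Setting | Approximation | Evaluations | Space |
|---|---|---|---|---|
| (Spaeh et al., 2023) | online and streaming, budgets | $\ge1/8$; $\to0.1589$ as $B\to\infty$ | $O(nk)$ | $O(r)$ |
| Theorem 4.1 **(this paper)** | streaming, any matroid | $\rho-\epsilon$, optimal | $O_\epsilon(nk)+(k+1)^{O_\epsilon(r)}$ | $O(r/\epsilon^3)$ |

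**Other related work:** Nguyen & Thai (2020) study streaming k-submodular maximization with one budget shared by all labels. Ward & Živný (2016) and Iwata et al. (2016) study the unconstrained offline problem. Chan et al. (2017) obtain $\rho$ online for submodular objectives and partition matroids. For submodular matching with edges arriving one at a time, see Levin & Wajc (2021) and Hajiaghayi et al. (2026b). The latter obtain ratio $1/4.525$ on simple graphs.

## 2. Preliminaries

### 2.1. Notation and Definitions

A *pair* is a member of $V\times[k]$. A *labeling* is a set of pairs with distinct elements. Labelings correspond to $k$-tuples of disjoint subsets of $V$. For a set function $h$, we write $h(a\mid X)=h(X+a)-h(X)$. For weights $w$, we write $w(X)=\sum_{a\in X}w_a$.

A function $f$ on labelings is **orthant submodular** if its restriction to the subsets of any one labeling is submodular. It is **monotone** if $f(X)\le f(Y)$ whenever $X\subseteq Y$. It is **k-submodular** if it is orthant submodular and

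$$f((e,i)\mid X)+f((e,j)\mid X)\ge0$$

whenever $i\ne j$ and $e$ is unlabeled in $X$. This is equivalent to the usual definition (Ward & Živný, 2016). Our proofs do not use the displayed inequality.

Let $d\approx1.1462$ be the positive solution of $e^d=d+2$, and let $\lambda=(1-e^{-d})/d\approx0.5951$. We have

$$\rho=e^{-d},\qquad 1+\tfrac1d=e^d\lambda,\qquad e^d>3,\qquad\lambda<\tfrac23.\tag{1}$$

### 2.2. Problem Definition

We are given a non-negative k-submodular function $f$ and a matroid $\mathcal M$ of known rank $r\ge1$ on $V\times[k]$. We write $\mathrm{rk}$ for the rank function and $\mathcal M/T$ for the contraction by $T$. A labeling is *feasible* if it is independent in $\mathcal M$. Let $O$ be a feasible labeling of maximum value. Per-label budgets correspond to the partition matroid that allows $B_i$ pairs with label $i$.

The elements arrive in an arbitrary order that is fixed in advance. The algorithm may evaluate $f$ and test independence using any labels of the arriving element and of the elements it has stored. We ignore pairs that are loops of $\mathcal M$.

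### 2.3. Standard Facts

Let $h$ be a submodular set function. Let $C(p)$ denote a random subset of $C$ that contains each member independently with probability $p$.

**Fact 2.1** (Feige et al., 2011). $\mathbb E\,h(C(p))\ge(1-p)h(\emptyset)+p\,h(C)$.

**Fact 2.2** (Buchbinder et al., 2014). *If $h\ge0$ and a random set $X$ contains each item with probability at most $p$, not necessarily independently, then $\mathbb E\,h(X)\ge(1-p)h(\emptyset)$.*

**Fact 2.3** (swap rounding; Chekuri et al., 2010). *Given a partition of $C$ into $m$ independent sets of a matroid, one can sample in polynomial time an independent set $S\subseteq C$ such that $\mathbb E\,h(S)\ge\mathbb E\,h(C(1/m))$ for every submodular $h$.*

Fact 2.3 does not need monotonicity. After padding the sets to bases with dummy items, each rounding step is a mean-zero move in a direction $\mathbf 1_a-\mathbf 1_b$. The multilinear extension of $h$ is convex in these directions.

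**Fact 2.4** (matroid union; see Schrijver, 2003). *The sets that can be partitioned into $m$ independent sets form a matroid. Its polytope is $\{y:0\le y\le1,\ y(C)\le m\,\mathrm{rk}(C)\ \forall C\}$. A maximum-weight such set, with its partition, can be found in polynomial time.*

**Fact 2.5** (symmetric exchange; see Schrijver, 2003). *For bases $X,Y$ and $t\in X\setminus Y$, there is $o\in Y\setminus X$ such that $X-t+o$ and $Y-o+t$ are bases.*

## 3. Monotone k-Submodular Maximization

### 3.1. Algorithm

Fix an integer $m\ge4$, and let $\delta=1/m$ and $N=rm^3$. Algorithm 1 maintains three objects.

- An independent set $I$ of pairs with positive numbers $\pi_a$. It defines the *price* $p_a$ of an arriving pair $a$. If $I+a$ is independent, then $p_a=0$. Otherwise $p_a$ is the least value of $\pi$ among the other pairs on the circuit of $I+a$.
- A labeling $K$, the *kernel*, which represents a fractional solution with mass $\delta$ on each pair.
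- A set $Q$ of unlabeled elements, the *reserve*.

Each kernel pair is placed in one of $m^3$ buckets. Let $J$ be a uniformly random set of $m^2$ buckets, and let $C_J$ consist of the pairs of $C$ whose buckets lie in $J$. Each pair of $C$ is in $C_J$ with probability $\delta$. We define

$$\Phi(C,T)=\mathbb E_J\,f(C_J\cup T).$$

The *weight* of an arriving pair is

$$w_a=\max_{b}\ \mathbb E_J\big[f(a\mid K_J)\ \big|\ b\in J\big],\tag{2}$$

and its bucket is a maximizing $b$. All expectations over $J$ are computed exactly, by enumeration. The symbols $p_a$ and $w_a$ always refer to the values at arrival.

After the stream, we define the following for each feasible labeling $T$ of elements of $Q$:

$$P(T)=\max\{\pi(I'):I'\subseteq I,\ I'\cup T\text{ independent}\},$$
$$c(T)=P(\emptyset)-P(T),\qquad g(T)=\Phi(K,T)-\Phi(K,\emptyset).$$

Thus $g(T)$ is the gain of $T$ over the fractional solution, and $c(T)$ is the price of the capacity that $T$ occupies.

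---

**Algorithm 1** Single-pass k-submodular maximization under a matroid.

1. Set $I,K,Q\leftarrow\emptyset$.
2. For each arriving element $e$:
   - Toss an independent coin that shows heads with probability $\delta$.
   - Call a pair $a=(e,i)$ *active* if $(1-d\delta)w_a>p_a$. If no pair is active, discard $e$ and continue with the next element.
   - Let $a$ be an active pair of maximum weight, and set $v_e\leftarrow w_a$.
   - **On heads,** *insert* $a$. Set $\pi_a\leftarrow p_a+d\delta w_a$ and add $a$ to $I$. If this creates a circuit, remove from it a pair whose $\pi$-value is $p_a$. Add $a$ to $K$. If $|K|>N$, remove from $K$ a pair of least weight.
   - **On tails,** add $e$ to $Q$. If $|Q|>N$, remove from $Q$ an element of least $v$-value.
3. Set $T\leftarrow\emptyset$. While some $a\in(Q\times[k])\setminus T$ has $T+a$ feasible and $(g-c)(a\mid T)>0$, add such a pair that maximizes $(g-c)(a\mid T)$.
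4. Find a maximum-weight $K'\subseteq K$ that can be partitioned into $m$ independent sets of $\mathcal M/T$.
5. Apply Fact 2.3 to $K'$ in $\mathcal M/T$ to obtain $S$. Return $S\cup T$.

---

The output is feasible, because $K$ and $Q$ use different elements and $S$ is independent in $\mathcal M/T$. For per-label budgets, Step 4 simply keeps the $m(B_i-|T_i|)$ heaviest kernel pairs with label $i$, where $T_i$ is the set of pairs of $T$ with that label.

**Theorem 3.1.** *Let $f$ be monotone and k-submodular, let $0<\epsilon\le\frac12$, and set $m=\lceil2/\epsilon\rceil$. Algorithm 1 makes one pass and uses $O(r/\epsilon^3)$ space. It performs $O_\epsilon(k)$ function evaluations per element and $O_\epsilon(kr^2)$ after the stream, and it runs in polynomial time for fixed $\epsilon$. Its output satisfies*

$$\mathbb E\,f(S\cup T)\ge(\rho-\epsilon)f(O).$$

Several ingredients come from earlier work. The price update is a matroid form of the updates of Levin & Wajc (2021) and Ene & Nguyen (2022); Garg et al. (2021) use a similar weighted independent set. Lemma 3.4 uses the randomly shifted geometric grid of Ashwinkumar & Kleinberg (2009) and follows the level-by-level construction of Feldman et al. (2022). Evaluating a fractional solution through constantly many parts is inspired by Buchbinder & Feldman (2024). Subsampling appears in Feldman et al. (2018), and offline processing of stored elements in Chekuri et al. (2015) and Alaluf et al. (2022). Step 3 combines the Greedy of Ohsaka & Yoshida (2015) with scaled costs, as in Nikolakaki et al. (2021). Our contribution is the separation into kernel and reserve, together with the accounting that combines their guarantees without loss.

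### 3.2. Space and Time Analysis

We have $|I|\le r$ and $|K|,|Q|\le N$. The labels of an arriving element can be examined one at a time, so the space is $O(N)$.

Each weight and each value of $g$ takes $O\big(\binom{m^3}{m^2}\big)$ function evaluations. The pass computes at most $k$ weights per element. Step 3 examines at most $Nk$ candidates in each of at most $r+1$ rounds. Prices and values of $c$ are computed with the matroid greedy algorithm. Steps 4 and 5 take polynomial time and do not evaluate $f$.

### 3.3. Analysis of the Approximation Guarantee

Let $A$ be the labeling formed by all inserted pairs, including those later removed from $K$. Let $P=P(\emptyset)=\pi(I)$ at the end of the stream. We bound both the optimum and the output in terms of $P$, $g$ and $c$. The lemmas are proved in Section A. Only Lemma 3.6 uses monotonicity.

We first describe the prices. For $\theta>0$, let

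$$L_\theta=\mathrm{span}\{a\in I:\pi_a\ge\theta\},\qquad D_\theta=\{a\in A:p_a<\theta\le\pi_a\}.$$

**Lemma 3.2.** *Each $L_\theta$ only grows during the stream. At the end, $D_\theta$ is a basis of $L_\theta$, we have $P=d\delta\,w(A)$, and*

$$P(T)=\int_0^\infty\big(\mathrm{rk}(L_\theta\cup T)-|T|\big)\,\mathrm d\theta.$$

*In particular, $c$ is non-negative, and it is supermodular on the subsets of any feasible labeling of $Q$.*

Next we bound the optimum. The part of the optimum that survives in the reserve contributes only its gain minus its price.

**Lemma 3.3.** *Let $O_1$ consist of the pairs of $O$ whose elements are in the final reserve. Then*

$$(1-\delta)^2f(O)\le\mathbb E\Big[f(\emptyset)+(1+2\delta)\big(1+\tfrac1d\big)P+g(O_1)-c(O_1)\Big].$$

The next two lemmas bound the output from below. They hold for every outcome of the coins and every feasible labeling $T$ of $Q$.

**Lemma 3.4.** *The set found in Step 4 satisfies $\delta\,w(K')\ge\lambda P(T)-\delta\lambda P$.*

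**Lemma 3.5.** *Over the randomness of Step 5,*

$$\mathbb E\,f(S\cup T)\ge(1-\delta)\big(f(\emptyset)+\delta\,w(K')+g(T)\big).$$

By these lemmas, the algorithm pays only $\lambda c(T)$ for the capacity that $T$ occupies, while the optimum is charged the full $c(O_1)$. This margin is enough for Greedy.

**Lemma 3.6.** *If $f$ is monotone, the labeling $T$ found in Step 3 satisfies $g(T)\ge c(T)$. Moreover, for every feasible labeling $X$ of $Q$,*

$$g(X)-c(X)\le3g(T)-2c(T).$$

*Proof of Theorem 3.1.* Let $\gamma=g(T)-\lambda c(T)$. Lemma 3.6 and (1) give

$$\gamma\ge0\qquad\text{and}\qquad g(O_1)-c(O_1)\le3\gamma\le e^d\gamma.\tag{3}$$

Let $U=f(\emptyset)+\lambda P+\gamma$. By Lemma 3.3, (1) and (3),

$$(1-\delta)^2f(O)\le(1+2\delta)\,e^d\,\mathbb E\,U.$$

We also have $U=f(\emptyset)+\lambda P(T)+g(T)$ and $\lambda P\le U$. Lemmas 3.4 and 3.5 therefore give $\mathbb E f(S\cup T)\ge(1-\delta)^2\,\mathbb E\,U$. Hence

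$$\mathbb E f(S\cup T)\ge\rho\,\frac{(1-\delta)^4}{1+2\delta}\,f(O)\ge\rho(1-6\delta)f(O)\ge(\rho-\epsilon)f(O).\qquad\square$$

## 4. Non-Monotone k-Submodular Maximization

The pass itself does not depend on monotonicity, so only Step 3 has to change.

---

**Algorithm 2** Run Algorithm 1, but in Step 3 let $T$ maximize $g-c$ over all feasible labelings of $Q$.

---

**Theorem 4.1.** *Let $f$ be non-negative and orthant submodular; in particular, $f$ may be any non-negative k-submodular function. Let $0<\epsilon\le\frac12$ and $m=\lceil2/\epsilon\rceil$. Algorithm 2 makes one pass, uses $O(r/\epsilon^3)$ space, and returns a feasible labeling of expected value at least $(\rho-\epsilon)f(O)$. It performs $O_\epsilon(k)$ evaluations per element and $(k+1)^{O_\epsilon(r)}$ after the stream.*

*Proof.* The search ranges over at most $(k+1)^N$ labelings, including $\emptyset$ and $O_1$. Since $c\ge0$,

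$$\gamma=g(T)-\lambda c(T)\ge g(T)-c(T)\ge\max\{0,\ g(O_1)-c(O_1)\}.$$

Thus (3) holds, and the rest of the proof of Theorem 3.1 applies unchanged. ∎

*Remark 4.2.* The ratio $\rho-\epsilon$ for $k=1$ is due to Hajiaghayi et al. (2026a). They also show that, for $k=1$ and near-linear memory, a ratio of $0.3065$ or more for non-monotone objectives over matroids requires exponentially many evaluations in $r$. In the generality of Theorem 4.1, the number of evaluations therefore cannot be made polynomial.

## 5. Optimality

We use the following result of Hajiaghayi et al. (2026a, Theorem 1.1). For every $\epsilon>0$, every randomized single-pass algorithm with $k\,\mathrm{polylog}(n)$ bits of memory has instances of arbitrarily large rank $k$ on which its expected value is below $(\rho+\epsilon)\mathrm{OPT}$. The instances consist of a coverage function and a partition matroid with unit capacities. The algorithm may use unlimited computation and queries.

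**Theorem 5.1.** *Fix an integer $B\ge1$ and $\epsilon>0$. No randomized single-pass algorithm with $r\,\mathrm{polylog}(n)$ bits of memory achieves ratio $\rho+\epsilon$ for all $k$ and all monotone k-submodular instances with $B_1=\dots=B_k=B$.*

*Proof.* Take an instance as above with $k$ parts, and let $H$ be the multilinear extension of its objective. Replace each arriving item $u$ by $B$ copies. For a labeling $X$ of the copies, let $x_u$ be the fraction of the copies of $u$ whose label is the part containing $u$. Define $f(X)=H(x)$.

Every marginal of $f$ is either identically zero or equal to $\partial_uH(x)/B$. This derivative is non-negative and non-increasing in $x$. So $f$ is monotone and k-submodular. Its optimum is at least the original optimum.

If $X$ respects the budgets, then $x$ lies in the polytope of the partition matroid. Choose at most one item from each part, independently across parts, taking $u$ with probability $x_u$. This covers each point with at least the probability that independent sampling does, so its expected value is at least $H(x)=f(X)$. An algorithm as in the statement would therefore contradict the cited result. ∎

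## A. Analysis of Algorithm 1

We first record two consequences of (2). For $C\subseteq A$, let $C^{<a}$ be the set of pairs of $C$ that arrived before $a$, and let $b(a)$ be the bucket of $a$. Adding the pairs in arrival order gives

$$\Phi(C,\emptyset)=f(\emptyset)+\delta\sum_{a\in C}\mathbb E_J\big[f(a\mid C^{<a}_J)\ \big|\ b(a)\in J\big].$$

The kernel at the arrival of $a$ is contained in $A^{<a}$. It contains $C^{<a}$ whenever $C$ is a subset of the final kernel. By orthant submodularity,

$$\Phi(A,\emptyset)\le f(\emptyset)+\delta w(A),\qquad\Phi(C,\emptyset)\ge f(\emptyset)+\delta w(C)\quad\text{for }C\subseteq K.\tag{4}$$

### A.1. Proof of Lemma 3.2

An arriving pair $a$ lies in $L_\theta$ exactly when $\theta\le p_a$. Consider the insertion of $a$.

- For $\theta\le p_a$, we exchange two pairs on a circuit contained in $L_\theta$, so $L_\theta$ does not change.
- For $p_a<\theta\le\pi_a$, the generating set of $L_\theta$ gains $a\notin L_\theta$ and loses nothing.
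- For $\theta>\pi_a$, the generating set does not change.

This proves the claims about $L_\theta$ and $D_\theta$. Each insertion increases $\pi(I)$ by $\pi_a-p_a=d\delta w_a$, so $P=d\delta\,w(A)$.

The matroid greedy algorithm in $\mathcal M/T$ computes $P(T)$. It selects exactly $\mathrm{rk}(L_\theta\cup T)-|T|$ pairs with $\pi$-value at least $\theta$, which gives the integral. The integrand is submodular and non-increasing in $T$, and the claims about $c$ follow. ∎

### A.2. Proof of Lemma 3.3

Let $O'$ consist of the pairs of $O$ whose coins show tails. By Fact 2.1, $\mathbb E f(O')\ge(1-\delta)f(O)$.

Now fix all the coins. The elements of $A$ have heads, so $A\cup O'$ is a labeling and $f$ is submodular on its subsets. Fact 2.2, applied to $C\mapsto f(C\cup O')$, gives $\Phi(A,O')\ge(1-\delta)f(O')$. Therefore

$$(1-\delta)^2f(O)\le\mathbb E\,\Phi(A,O').\tag{5}$$

We have $O_1\subseteq O'$. Split $O'\setminus O_1$ into the pairs $O_2$ that were not active and the pairs $O_3$ that were active.

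For $o\in O'$, the kernel at the arrival of $o$ is a subset of $A$. The maximum in (2) is at least the average over $b$, which is the unconditional expectation. Thus $\mathbb E_Jf(o\mid A_J)\le w_o$. Since $K\subseteq A$, we also have $\Phi(A,O_1)-\Phi(A,\emptyset)\le g(O_1)$. Submodularity, (4) and Lemma 3.2 now give

$$\Phi(A,O')\le f(\emptyset)+\frac Pd+g(O_1)+w(O_2)+w(O_3).\tag{6}$$

*Inactive pairs.* Each $o\in O_2$ has $(1-d\delta)w_o\le p_o$, and it belongs to the final $L_\theta$ for all $\theta\le p_o$. Since $O_1\cup O_2$ is independent,

$$\sum_{o\in O_2}p_o\le\int_0^\infty|O_2\cap L_\theta|\,\mathrm d\theta\le\int_0^\infty\big(\mathrm{rk}(L_\theta\cup O_1)-|O_1|\big)\,\mathrm d\theta=P-c(O_1).$$

As $c(O_1)\ge0$, it follows that

$$w(O_2)\le P-c(O_1)+\frac{d\delta}{1-d\delta}P.$$

*Active pairs.* Let $Y=\sum_ev_e$, summed over all elements that had an active pair. The element of each $o\in O_3$ entered $Q$ and was removed as the least valuable of $N+1$ elements. Hence $w_o\le Y/N$ and $w(O_3)\le rY/N=\delta^3Y$.

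The coin of $e$ is independent of $v_e$ and of whether $e$ has an active pair. So $\mathbb E\,w(A)=\delta\,\mathbb E\,Y$, and

$$\mathbb E\,w(O_3)\le\delta^2\,\mathbb E\,w(A)=\frac\delta d\,\mathbb E\,P.$$

For $\delta\le\frac14$ we have $\frac{d}{1-d\delta}+\frac1d<2.5<2(1+\frac1d)$. Substituting both bounds into (6) and using (5) proves the lemma. ∎

### A.3. Proof of Lemma 3.4

We construct a fractional solution supported on $A$ and then restrict it to $K$. Let $q(\theta)=\mathrm{rk}(L_\theta\cup T)-|T|$.

Choose $u$ uniformly from $[0,1)$, and let $\theta_z=e^{d(z+u)}$ for $z\in\mathbb Z$. For every non-negative measurable function $\psi$, a change of variables gives

$$\mathbb E_u\sum_z\theta_z\psi(\theta_z)=\frac1d\int_0^\infty\psi(\theta)\,\mathrm d\theta.\tag{7}$$

Process the levels $z$ in decreasing order, starting from the empty set. At level $z$, select pairs of $D_{\theta_z}$ for as long as it is possible to keep the selected set independent in $\mathcal M/T$. Earlier selections lie in $L_{\theta_z}$, and $D_{\theta_z}$ spans $L_{\theta_z}$. So exactly $q(\theta_z)$ pairs have been selected by the end of level $z$.

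Let $\hat w_a=\theta_z$ if $a$ is selected at level $z$, and let $\hat w_a=0$ if $a$ is never selected. Then

$$\sum_a\hat w_a=\sum_z(\theta_z-\theta_{z-1})\,q(\theta_z)=(1-e^{-d})\sum_z\theta_z\,q(\theta_z).$$

Define $s_a=\mathbb E_u[\hat w_a]/w_a$ for $a\in A$. By (7) and Lemma 3.2,

$$\sum_{a\in A}s_aw_a=\lambda P(T).$$

The vector $s$ has two further properties.

- A pair $a$ can be selected only at a level with $\theta_z\in(p_a,\pi_a]$. By (7), $\mathbb E_u\hat w_a\le(\pi_a-p_a)/d=\delta w_a$. Thus $s_a\le\delta$.
- Since $a$ was active, $\hat w_a\le\pi_a<w_a$. Thus $s_a$ is at most the probability that $a$ is selected, and $s$ lies in the polytope of $\mathcal M/T$. In particular, $\sum_as_a\le r$.

Each pair of $A\setminus K$ was removed as the lightest of $N+1$ pairs, so its weight is at most $w(A)/N$. Restricting $s$ to $K$ therefore decreases $\sum_as_aw_a$ by at most

$$\frac{r\,w(A)}N=\frac{\delta^2P}{d}\le\delta\lambda P.$$

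By Fact 2.4, $m$ times the restricted vector is a convex combination of sets that are admissible in Step 4. Hence $\delta w(K')\ge\sum_{a\in K}s_aw_a\ge\lambda P(T)-\delta\lambda P$. ∎

### A.4. Proof of Lemma 3.5

The set $K\cup T$ is a labeling and $K'\subseteq K$. By submodularity, $\Phi(K',T)-\Phi(K',\emptyset)\ge g(T)$. Together with (4), this gives

$$\Phi(K',T)\ge f(\emptyset)+\delta w(K')+g(T).$$

It remains to show that $\mathbb E f(S\cup T)\ge(1-\delta)\Phi(K',T)$.

The function $h(C)=f(C\cup T)$ is non-negative and submodular on the subsets of $K'$. Let $\varphi(t)$ be the expected value of $h$ on the union of a uniformly random set of $t$ buckets. Then $\varphi(m^2)=\Phi(K',T)$.

Order the buckets uniformly at random. The difference $\varphi(t+1)-\varphi(t)$ equals the expected marginal of the last bucket on top of the first $t$ buckets. It is non-increasing in $t$, so $\varphi$ is concave. Since $\varphi(0),\varphi(m^3)\ge0$ and $m^3\ge2m^2$,

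$$\varphi(t)\ge\Big(1-\frac{|t-m^2|}{m^2}\Big)\varphi(m^2).$$

Now choose each bucket independently with probability $\delta$. The number of chosen buckets has mean $m^2$ and standard deviation at most $m$. So the expected value of $h$ on their union is at least $(1-\delta)\varphi(m^2)$.

One bucket at a time, replace the choice of the whole bucket by independent choices of its pairs, each with probability $\delta$. By Fact 2.1, conditioned on the choices in the other buckets, this does not decrease the expectation. Hence $\mathbb E\,h(K'(\delta))\ge(1-\delta)\Phi(K',T)$. Fact 2.3 completes the proof. ∎

### A.5. Proof of Lemma 3.6

We need an exchange property of $c$.

**Claim.** *Let $T'\subseteq Z$ and $t\notin Z$. Suppose that $Z$ and $T'+t$ are feasible labelings of $Q$ and that $Z+t$ is a labeling. Then one of the following holds.*

1. *$Z+t$ is feasible and $c(Z+t)-c(Z)\le c(t\mid T')$.*
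2. *For some $o\in Z\setminus T'$, the labeling $Z-o+t$ is feasible and $c(Z-o+t)-c(Z)\le c(t\mid T')-c(o\mid T')$.*

*Proof.* Add $r$ free dummy items to $\mathcal M$ and truncate to rank $r$. Give $\pi$-value zero to everything outside $I$. Extend $T'+t$ and $Z$ by subsets of $I$ that attain $P(T'+t)$ and $P(Z)$, and then by dummies, to obtain bases $W_1$ and $W_2$.

We have $t\in W_1\setminus W_2$. Fact 2.5 gives $o\in W_2\setminus W_1$ such that $W_1-t+o$ and $W_2-o+t$ are bases. The exchange preserves the total $\pi$-value of the two bases.

If $o\notin Z$, then $Z+t$ is independent and

$$P(T')+P(Z+t)\ge P(T'+t)+P(Z).$$

If $o\in Z$, then $o\notin T'$, the set $Z-o+t$ is independent, and

$$P(T'+o)+P(Z-o+t)\ge P(T'+t)+P(Z).$$

These are the two alternatives. ∎

Let $h=g-c$. The function $g$ is monotone and orthant submodular. By Lemma 3.2, $h$ is submodular on the subsets of any feasible labeling. Greedy takes only steps with positive marginal, so $h(T)\ge h(\emptyset)=0$.

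We follow the run of Greedy while maintaining a feasible labeling $Z$ that contains the current greedy solution $T'$. Initially $Z=X$. Suppose that Greedy adds $t$, and let $\mu=h(t\mid T')>0$. Every $o\in Z\setminus T'$ was a candidate in this step, so $h(o\mid T')\le\mu$. If $t\in Z$, we leave $Z$ unchanged. Otherwise we make two changes.

First, if $Z$ gives the element of $t$ a different label, we delete that pair. It is not in $T'$, so by submodularity $h(Z)$ decreases by at most $\mu$.

Second, we bring $t$ into $Z$ using the Claim.

- In the first alternative, $g$ does not decrease, so $h(Z)$ decreases by at most $c(t\mid T')$.
- In the second alternative, $g(Z-o+t)\ge g(Z-o)\ge g(Z)-g(o\mid T')$. So $h(Z)$ decreases by at most $h(o\mid T')+c(t\mid T')\le\mu+c(t\mid T')$.

Since $c(t\mid T')\ge0$, in every case the step decreases $h(Z)$ by at most $2\mu+c(t\mid T')$. Over all steps, these bounds sum to $2h(T)+c(T)$.

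When Greedy stops, every $o\in Z\setminus T$ has $h(o\mid T)\le0$. By submodularity, $h(Z)\le h(T)$. Therefore

$$h(X)\le3h(T)+c(T)=3g(T)-2c(T).\qquad\square$$
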